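# Information Theory of Summaries on Random Composition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random composition tree model, a text is cut recursively into chunks, and each chunk is meant to stand for a short summary of its segment. The model itself records only chunk sizes. We add the summaries, and ask which texts can be generated from them and how long they must be. First, we show that every stationary finite-alphabet source can be generated on a random composition tree from summaries of sublinear length, if an arbitrarily small expected fraction of its tokens may be changed. Second, suppose the subextensive entropy of the source is $O(n^\beta)$ with $0<\beta<1$, as in the relaxed Hilberg hypothesis. We prove that, at any fixed accuracy, a chunk of $m$ tokens needs only $m^{2\beta-\beta^2}$ bits of summary, up to constant and logarithmic factors. Third, we prove that this exponent is optimal in the worst case. There is an ergodic source with subextensive entropy at most $n^{\beta+o(1)}$ for which no recursive splitting model with bounded branching attains a smaller exponent at a sufficiently small fixed error.

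## 1 Introduction: Random Composition Trees with Summaries

Sivan, Zhong, Can, Katkov and Tsodyks [1], building on [2, 3], describe the semantic organization of a text by a random composition tree. A chunk of $m$ tokens is cut into $k$ ordered, possibly empty parts, with all compositions equally likely, and the parts are cut again. We use their resplitting variant, in which cutting stops only at sizes 0 and 1. In line with theories of comprehension [4], a node is interpreted as the gist of its segment, but the model stores only its size.

The analysis in [1] shows that these trees have linear entropy and typicality, as a stationary ergodic source does. Their subextensive entropy, however, is unlike that of language. The paper ends by proposing the trees as a basis for a hierarchical model of language. We determine how expressive such a model is once each node carries a summary.

**The model.** A *summary model* generates a text of length $n$ from the top down.

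- Chunks are intervals $C\subseteq[1,n]$. Each has a summary $\sigma_C$ with at most $2^{b(|C|)}$ possible values. The root $[1,n]$ receives a random summary.
- A chunk with at least two tokens draws its division into $k$ parts, together with their summaries. The draw uses fresh randomness, and its law depends only on $C$ and $\sigma_C$.
- A chunk of size one outputs a token determined by its summary. The splitting must end almost surely.

We call $b(m)$ the *summary length*. The model is *on the random composition tree* if every division is uniform whatever the summary, and the splitting rule depends on $C$ only through its size.

**The source.** Let $X$ be a stationary process on a finite alphabet $\mathcal A$, with $|\mathcal A|\ge2$. Logarithms are in base 2. Write $H(n)=H(X_1^n)$, let $h$ be the entropy rate, and let
$$E(n)=H(n)-hn$$
be the subextensive entropy. Always $0\le E(n)=o(n)$. The relaxed Hilberg hypothesis says that $E(n)$ grows as a power for natural language [5], and recent measurements with language models support it [6]. We use only the upper bound
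$$E(n)\le c\,n^\beta,\qquad 0<\beta<1. \tag{1}$$
Throughout, $\alpha=1-\beta$.

We compare random words of equal length by Ornstein's distance $\bar d$. This is the smallest expected fraction of positions at which they differ, over all couplings.

**Results.** We present three main results. First, every stationary source is within any prescribed distance $\varepsilon>0$ of a summary model on the random composition tree with $b(m)=o(m)$ (Section 3). Apart from $\log m$ bits of positional information, the summary of a chunk is a subset of its own tokens, and it is contained in the summaries of its children.

Second, under Eq. (1) the summary length can be taken to be $O(\varepsilon^{-5}m^\theta\log^8 2m)$, where
$$\theta=2\beta-\beta^2=1-\alpha^2$$
(Section 4). For Hilberg's value $\beta=1/2$, this gives $\theta=3/4$.

Third, no smaller exponent works for all such sources, even if the tree is allowed to depend on the text, provided the branching is bounded (Section 5).

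**Earlier work.** Most theoretical studies start from a tree model and derive its correlations [7, 8]. It is also known that mutual information limits what a model can express. Balanced trees with bounded states give only logarithmic block mutual information [9], and the state of a sequential model must be at least as large as the mutual information it transmits [10]. Tree-structured approximations of real text have been studied experimentally [11]. Our question is the converse one, whether a bound on mutual information guarantees a hierarchical representation.

The closest mathematical result is Austin's decomposition of a distribution into concentrated pieces [12, Theorems B and C]; see also [13]. He used it to prove the weak Pinsker theorem, which our first result resembles in spirit. Lemma 1 below is a quantitative variant of his decomposition. Our contributions are the nested representation at all scales, its exponent, and the matching lower bound. The lower bound rests on the gap between mutual information and Wyner's common information [14], which we exhibit through the inner-product estimate of Chor and Goldreich [15].

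## 2 Summarizing a Single Level

Cut the text into blocks of length $L$. We would like to keep a summary of each block, and then redraw the blocks independently from their summaries. The difficulty is that a few bits of context, such as a topic, can change the distribution of a block in most of its positions. The summary must absorb all information of this kind.

Fix an accuracy $r\in(0,1)$ and a compression ratio $\rho\in(0,1]$. Choose integers $\ell$ and $L=N\ell$ such that
$$\frac{E(\ell)+1}{\ell}\le\frac{r^2\rho}{4},\qquad \frac{E(L)+2\log L+8}{L}\le\frac{r^2}{\ell}. \tag{2}$$
Since $E(n)=o(n)$, this is always possible. We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law.

**Lemma 1.** *Under Eq. (2), there is a function $s$ on $\mathcal A^L$ with at most $2^{\rho L}$ values and the following property. If $W$ is distributed as $X_1^L$, $\sigma=s(W)$, and $U$ is any finite-valued random variable, then*
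$$\mathbb E\,\bar d\big(\mathcal L(W\mid\sigma,U),\mathcal L(W\mid\sigma)\big)\le 2r+2\sqrt{\frac{I(W;U\mid\sigma)+2\log L+8}{N}}. \tag{3}$$

The proof is in Appendices A and B. To *resample* a word $w\in\mathcal A^L$ means to replace it by a fresh sample of $X_1^L$ conditioned on having the summary $s(w)$.

**Lemma 2.** *Let $W=(W_1,\dots,W_M)$, where each $W_j$ is distributed as $X_1^L$ and $H(W)\ge hML$. Obtain $W'$ by resampling every block independently. Then each $W'_j$ is distributed as $X_1^L$, and*
$$H(W')\ge H(W),\qquad \bar d(W,W')\le4r.$$

*Proof.* The claim about marginals is immediate. Put $\sigma_j=s(W_j)$ and $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M)$. Both $W$ and $W'$ determine $\boldsymbol\sigma$, so
$$H(W')=H(\boldsymbol\sigma)+\sum_jH(W_j\mid\sigma_j)\ge H(W).$$

Let $U_j=(\boldsymbol\sigma,W_{<j})$. The chain rule gives
$$\sum_jI(W_j;U_j\mid\sigma_j)=MH(L)-H(W)+H(\boldsymbol\sigma)-\sum_jH(\sigma_j)\le ME(L).$$

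We couple the words sequentially, as in Marton's argument [16]. Draw $\boldsymbol\sigma$ first. Then, for $j=1,\dots,M$, draw $(W_j,W'_j)$ from an optimal coupling of $\mathcal L(W_j\mid U_j)$ and $\mathcal L(W_j\mid\sigma_j)$. By Eq. (3) and Jensen's inequality, the expected fraction of disagreements is at most
$$2r+2\sqrt{\frac{E(L)+2\log L+8}{N}}.$$
By Eq. (2), this is at most $4r$. ∎

Resampling preserves the block marginals and does not lower the entropy. By stationarity, its output therefore satisfies the hypotheses of Lemma 2 for every block length dividing $L$. This lets us repeat the operation from large scales to small ones, with no compatibility condition between the summary functions.

## 3 Every Stationary Source Has Approximate Concise Summaries

For a set $C$ of positions, $Y_C$ denotes the tokens of $Y$ at those positions.

**Theorem 1.** *Let $X$ be a stationary finite-alphabet source and $0<\varepsilon<1$. There is a process $Y=(Y_1,Y_2,\dots)$ on the same alphabet, and a deterministic set of key positions $K(C)\subseteq C$ for every finite interval $C$, such that:*

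1. *$\bar d(X_1^n,Y_1^n)\le\varepsilon$ for every $n$.*
2. *Given $Y_{K(C)}$, the chunk $Y_C$ is independent of all tokens outside $C$.*
3. *If $C'\subseteq C$, then $K(C)\cap C'\subseteq K(C')$.*
4. *The number of keys, $\kappa(m)=\max_{|C|=m}|K(C)|$, is $o(m)$.*

*Proof.* Set
$$i_0=\lceil\log(2/\varepsilon)\rceil,\qquad r_i=\frac{\varepsilon}{32\,i^2},\qquad \rho_i=2^{-i-1}\qquad(i\ge i_0).$$
Choose powers of two $\ell_i,L_i$ satisfying Eq. (2) for $(r_i,\rho_i)$, with $L_i$ strictly increasing. Eq. (2) forces $L_i>\ell_i\ge2^{i+3}$. Let $s_i$ be the function given by Lemma 1. The *level-$i$ blocks* are the consecutive intervals of length $L_i$ starting at position 1. Blocks of different levels are nested or disjoint.

**Hidden summaries.** Each level-$i$ block $B$ receives a summary $\tau_B$ and a draft $W_B\in\mathcal A^{L_i}$. Given $\tau_B$, the draft is a fresh sample of $X_1^{L_i}$ conditioned on $s_i=\tau_B$. If $i>i_0$, we apply $s_{i-1}$ to the pieces of this draft to obtain the summaries of the level-$(i-1)$ blocks in $B$.

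Start this procedure at the block $[1,L_i]$, with a summary distributed as $s_i(X_1^{L_i})$. The summary of $[1,L_{i-1}]$ is then distributed as $s_{i-1}(X_1^{L_{i-1}})$. The constructions for different $i$ are thus consistent, and Kolmogorov's theorem defines all the variables together. Let $V$ be the concatenation of the level-$i_0$ drafts.

**Writing the summaries into the text.** A level-$i$ block contains exactly $\rho_iL_i$ positions divisible by $2^i$ but not by $2^{i+1}$. We write $\tau_B$ in these positions, in a fixed binary code using two letters of $\mathcal A$. Different blocks use different positions. At positions $t$ not divisible by $2^{i_0}$, we keep $V_t$. The result is $Y$.

**Property 1.** Let $n$ be a power of two, and take the lowest level $i$ with $L_i\ge n$. The first $n$ tokens of the draft of $[1,L_i]$ are distributed as $X_1^n$. The word $V_1^n$ is obtained from them by resampling at levels $i-1,\dots,i_0$, in that order. Lemma 2 applies at each step, so
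$$\bar d(X_1^n,V_1^n)\le\sum_i4r_i\le\varepsilon/4.$$
For general $n$, passing to the next power of two gives the bound $\varepsilon/2$. Writing the summaries changes at most a fraction $2^{-i_0}\le\varepsilon/2$ of any prefix.

**Property 3.** For $t\in C$, let $i(t,C)$ be the highest level whose block containing $t$ lies in $C$. Put $i(t,C)=0$ if there is no such level. Define
$$K(C)=\{t\in C:\ 2^{i(t,C)}\text{ divides }t\}.$$
Shrinking $C$ can only lower $i(t,C)$, which gives Property 3.

**Property 2.** The *interior variables* of a block $B$ are $W_B$ and the summaries and drafts of all smaller blocks in $B$. Consider the maximal blocks contained in $C$.

A non-key token of $C$ lies in one of these blocks and is a function of its interior variables. The key tokens, and all tokens outside $C$, are functions of variables interior to none of these blocks.

Given the latter variables, the interiors are independent, and the law of the interior of $B$ depends only on $\tau_B$. Each such $\tau_B$ is written in the key positions of $B$. So the law of $Y_C$, given its keys and all outside tokens, depends only on its keys.

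**Property 4.** The positions with $i(t,C)=i\ge i_0$ form whole level-$i$ blocks and lie within $L_{i+1}$ of an end of $C$. Those with $i(t,C)=0$ lie within $L_{i_0}$ of an end. Hence
$$\kappa(m)\le\min(m,2L_{i_0})+\sum_{i\ge i_0:\ L_i\le m}2^{-i}\min(m,2L_{i+1}). \tag{4}$$
After division by $m$, the right side tends to zero by dominated convergence. ∎

The theorem holds for all intervals at once, so it applies to any tree of chunks.

**Corollary 1.** *For every $k\ge2$ and every $n$, the text $Y_1^n$ is generated exactly by a summary model on the random composition tree with*
$$b(m)=\kappa(m)\log|\mathcal A|+\log m.$$
*The splitting rules do not depend on $n$.*

*Proof.* For $C=[a+1,a+m]$, let $L$ be the largest $L_i\le m$, or $L=1$ if there is none. Take
$$\sigma_C=(a\bmod L,\ Y_{K(C)}).$$
By the proof of Property 2, the key pattern and the conditional law of $Y_C$ depend only on $m$ and $\sigma_C$.

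To split $C$, draw a uniform composition and, independently, a word from this conditional law. Read the children's keys from the word and discard the rest. The children's residues are determined by the parent's residue and the composition.

By Property 3, the children's keys determine the parent's keys. By Property 2, given all the children's keys, the children's texts are independent, and each has its conditional law given its own keys. Induction from the leaves of the realized tree shows that the subtree below $C$ generates $\mathcal L(Y_C\mid\sigma_C)$. It remains to draw the root summary from its law under $Y$. ∎

The entropy recursion of [1] now describes the text itself. For any fixed tree, the summaries and the text determine each other, so
$$H(Y_1^n)=H(\sigma_{[1,n]})+\sum_{C\text{ internal}}H(\text{summaries of the children of }C\mid\sigma_C).$$
The first term is $o(n)$. For $\varepsilon\le1/2$, Fano's inequality gives $|H(Y_1^n)-H(n)|\le n(H_2(\varepsilon)+\varepsilon\log|\mathcal A|)$, where $H_2$ is the binary entropy. The splitting entropies therefore account for the whole entropy rate of $X$, up to an error that vanishes with $\varepsilon$.

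## 4 The Summary Length under the Hilberg Bound

**Theorem 2.** *If $X$ satisfies Eq. (1), then Theorem 1 and Corollary 1 hold with*
$$\kappa(m)\le c_1\,\varepsilon^{-5}\,m^{2\beta-\beta^2}(\log2m)^8,$$
*where $c_1$ depends only on $c$ and $\beta$.*

The exponent arises because Eq. (2) uses the Hilberg bound twice. A block of length $L$ must withstand about $L^\beta$ bits of context. This calls for $N\approx L^\beta$ pieces, each of length $\ell\approx L^\alpha$. Each piece then contributes about $\ell^\beta$ bits to the summary, for a total of $L^{\beta+\alpha\beta}=L^\theta$.

*Proof.* Here $\lesssim$ hides constants depending only on $c$ and $\beta$. Choose $c_0$ with $E(n)+2\log n+8\le c_0n^\beta$ for all $n$. Let $\ell_i$ and $L_i$ be the least powers of two with
$$\ell_i^\alpha\ge c_0\,2^{i+3}r_i^{-2},\qquad L_i^\alpha\ge c_0\,\ell_i\,r_i^{-2}.$$
They satisfy Eq. (2), and both at least double when $i$ increases by one. By minimality, $L_i^{\alpha^2}\lesssim2^ir_i^{-2-2\alpha}$. Therefore
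$$2^{-i}\min(m,L_i)\lesssim r_i^{-2-2\alpha}\min(m,L_i)^\theta. \tag{5}$$

Apply Eq. (5) with index $i+1$ to the sum in Eq. (4). In that sum $i+1\le\log2m$, so $r_{i+1}^{-2-2\alpha}\lesssim\varepsilon^{-4}(\log2m)^8$. The $L_i$ are distinct powers of two, so the terms $\min(m,L_{i+1})^\theta$ add up to $\lesssim m^\theta$.

By Eq. (5) again, the first term of Eq. (4) is
$$\lesssim2^{i_0}r_{i_0}^{-2-2\alpha}m^\theta\lesssim\varepsilon^{-3-2\alpha}\big(\log(4/\varepsilon)\big)^8m^\theta\lesssim\varepsilon^{-5}m^\theta,$$
where the last step uses $\alpha<1$. ∎

Since the dependence on $\varepsilon$ is polynomial, the error may shrink with the length of the text. Taking $\varepsilon=n^{-\gamma}$ with $0<\gamma<\alpha^2/5$ still leaves every summary shorter than a fixed sublinear power of $n$, for large $n$.

## 5 The Exponent Is Optimal

Adjacent chunks of length $n$ share only $O(n^\beta)$ bits of mutual information, so one might expect summaries of that length to suffice. This is false.

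**Theorem 3.** *For every $\beta\in(0,1)$, there is a stationary ergodic finite-alphabet source $X$ with $E(n)\le n^{\beta+o(1)}$ and the following property. Let $k\ge2$. If the output $Y_1^n$ of any summary model with branching factor $k$ satisfies $\bar d(X_1^n,Y_1^n)\le1/(600k)$, then*
$$\max_{m\le n}b(m)\ge n^{2\beta-\beta^2-o(1)}.$$
*The $o(1)$ terms depend only on $n$, $\beta$ and $k$.*

The model here need not split uniformly. Its divisions may depend on the summaries and may be arbitrarily unbalanced. Applying Theorem 3 with parameters just below $\beta$ gives sources that satisfy Eq. (1) itself, so the exponent in Theorem 2 cannot be lowered.

The source combines concatenated Reed–Solomon codes [17] with parity checks between distant pieces of text. Nested codebooks were used earlier by Dębowski to build sources obeying Hilberg's law [18].

**Parameters.** For $j\ge1$ and a positive integer $a$, let
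$$q_j=2^{j+a},\qquad p_j=\lceil q_j^\beta\rceil\ge2.$$
Choose $a$ so large that $\sum_j2p_j/q_j\le1/2$. Reusing the letter $\ell$, define
$$\ell_j=q_1\cdots q_j,\qquad g_j=(a+1)p_1\cdots p_j,\qquad P_j=\lceil\ell_j^{\beta/\alpha}\rceil,$$
with $\ell_0=1$ and $g_0=a+1$. Then $2^{g_{j-1}}\ge q_j$. Since $\sum_jq_j^{-\beta}<\infty$, we have $g_j\asymp\ell_j^\beta$. Also $\ell_{j+1}=\ell_j^{1+o(1)}$.

**Cells.** The cells of tier 0 are the positions in $\mathbb Z$. The cells of tier $j$ are groups of $q_j$ consecutive cells of tier $j-1$, with the phase of each grouping chosen uniformly and independently. We call this nested family of partitions the *grid*. Almost surely, every finite window lies in one cell of a high enough tier.

**Details.** Each cell of tier $j\ge1$ has a *detail* $w=(x,y)$ of $g_j$ bits. Given the grid, the vectors $x\in\{0,1\}^{g_j-1}$ are uniform and independent over all cells. The last bit is the check
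$$y=\langle x,x^-\rangle\bmod2,$$
where $x^-$ belongs to the cell $P_j$ places earlier in the same tier.

**Topics.** Each cell of tier $j\ge0$ has a *topic* $u$ of $g_j$ bits. For $j\ge1$, read $(u,w)$ as the $2p_j$ coefficients of a polynomial over the field with $2^{g_{j-1}}$ elements, with $u$ supplying the $p_j$ lowest coefficients. Its values at $q_j$ fixed distinct points are the topics of the cell's children. The topics of tier 0 are the tokens of $X$.

Given the grid and all details, a uniform topic makes the constant and linear coefficients uniform. Any two children then have independent uniform topics. Starting from a uniform topic in higher and higher cells around the origin therefore gives consistent laws. They define $X$. It is stationary, because the law of a window can be computed from any cell that contains it.

Appendix C shows that $X$ is ergodic and that $E(n)\le n^{\beta+o(1)}$. Appendix D proves the lower bound.

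The main idea is as follows. In a text of length about $P_j\ell_j$, some chunk separates a fixed fraction of $P_j$ pairs of cells linked by a check. Each check contributes one bit of mutual information. But to satisfy it, two conditionally independent generators must agree in advance on a fixed fraction of the $g_j$ bits involved. They cannot ignore the check, because the code spreads each detail over its whole cell. So the summary needs of order
$$P_jg_j\asymp(P_j\ell_j)^{2\beta-\beta^2}$$
bits.

The same exponent governs left-to-right generation. A *sequential generator* with $b$ bits of memory has at most $2^b$ states. It starts in a random state, and at each step draws a token and a new state from a law depending only on the position and the current state.

**Corollary 2.** *Under Eq. (1), a sequential generator with $O(\varepsilon^{-5}n^\theta\log^82n)$ bits of memory can produce $X_1^n$ within distance $\varepsilon$. For the source of Theorem 3 and $\varepsilon\le1/1200$, at least $n^{\theta-o(1)}$ bits are necessary.*

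*Proof.* Consider the tree in which $[t,n]$ splits into $\{t\}$ and $[t+1,n]$. The proof of Corollary 1 applies to this fixed tree and gives a generator whose state is $Y_{K([t,n])}$. Conversely, a sequential generator is a summary model on this tree, with states and tokens as summaries. Theorem 3 applies with $k=2$. ∎

## 6 Discussion

With sizes alone, random composition trees do not reproduce the subextensive entropy attributed to language [1]. With summaries of sublinear length, the same trees approximate every stationary finite-alphabet source. Under the Hilberg bound the summaries can follow a power law, with worst-case exponent exactly $2\beta-\beta^2$. Corollary 2 also shows that memory of the order of the mutual information, the necessary condition discussed in [10], is not sufficient in general.

The fits in [6] give decay exponents of about 0.61 to 0.96 for the code length of English. If these reflect the true $\alpha$ and persist at all lengths, Theorem 2 gives summary exponents between about 0.63 and 0.08. These are upper bounds, and natural language may need less than the worst case.

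Some approximation is unavoidable in Theorem 1. There are stationary sources with $h>0$ in which every block is determined by the tokens outside it [19]. For such a source, the mutual information between a chunk far from the origin and the rest of the text approaches $H(m)\ge hm$. Property 2 bounds it by $\kappa(m)\log|\mathcal A|$, so $\varepsilon=0$ is impossible.

Our results concern information alone. They do not bound the cost of storing or learning the splitting rules. The approximating process $Y$ need not be stationary, and its key tokens are code symbols rather than readable prose. Our tree is also drawn independently of the text, so the results do not explain the numerical agreement between tree entropy and text entropy reported in [3].

# Appendices

## A Mixtures of Concentrated Distributions

Let $Z$ be a finite-valued random vector with at most $N$ coordinates and law $\mu$. Write $Z_{-j}$ for $Z$ without coordinate $j$. Its dual total correlation is
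$$\mathrm{DTC}(\mu)=H(Z)-\sum_jH(Z_j\mid Z_{-j}),$$
which is nonnegative by the chain rule. Let $T(\nu,\mu)$ be the least expected number of differing coordinates in a coupling of $\nu$ and $\mu$, and let $D$ denote relative entropy.

**Lemma 3.** *There is a finite-valued $S$ with $I(Z;S)\le2\,\mathrm{DTC}(\mu)$ such that each conditional law $\mu_t=\mathcal L(Z\mid S=t)$ satisfies*
$$T(\nu,\mu_t)\le\sqrt{N\,D(\nu\|\mu_t)}\quad\text{for all }\nu. \tag{6}$$

The use of dual total correlation to obtain such a decomposition is due to Austin [12]. Because we need explicit constants, we give a proof by the convex-envelope method [20].

*Proof.* Define the continuous function
$$\Phi(\nu)=\mathrm{DTC}(\nu)-\tfrac12H(\nu)=\tfrac12H(\nu)-\sum_jH_\nu(Z_j\mid Z_{-j}).$$
Among finite mixtures $\mu=\sum_t\pi_t\mu_t$ with positive weights, choose one minimizing $\sum_t\pi_t\Phi(\mu_t)$. A minimizer exists because the convex hull of the graph of $\Phi$ is compact. Let $S$ be the mixture index. Comparison with the trivial mixture gives
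$$-\tfrac12H(Z\mid S)\le\sum_t\pi_t\Phi(\mu_t)\le\mathrm{DTC}(\mu)-\tfrac12H(Z),$$
which is the bound on $I(Z;S)$.

**Tensorization.** Fix a component $\eta=\mu_t$. For $\nu\ll\eta$, put
$$D_j(\nu\|\eta)=\mathbb E_\nu\,D\big(\nu(\cdot\mid Z_{-j})\,\|\,\eta(\cdot\mid Z_{-j})\big),$$
so that $0\le D_j\le D$. By minimality, any further decomposition $\eta=\sum_e\pi'_e\nu_e$ satisfies
$$0\le\sum_e\pi'_e\Phi(\nu_e)-\Phi(\eta)=\sum_e\pi'_e\Big[\sum_jD_j(\nu_e\|\eta)-\tfrac12D(\nu_e\|\eta)\Big].$$
Apply this to $\eta=\delta\nu+(1-\delta)\nu'$, where $\nu'=(\eta-\delta\nu)/(1-\delta)$ and $\delta>0$ is small. Since $D(\nu'\|\eta)=O(\delta^2)$, dividing by $\delta$ and letting $\delta\to0$ gives
$$D(\nu\|\eta)\le2\sum_jD_j(\nu\|\eta). \tag{7}$$
This is approximate tensorization of entropy in the sense of [21].

**Concentration.** We finish with Herbst's argument [22], measuring divergences in nats. Let $f$ change by at most 1 when one coordinate changes, and let $\mathbb E_\eta f=0$. For $z>0$, set $\psi(z)=\ln\mathbb E_\eta e^{zf}$ and $\nu_z\propto e^{zf}\eta$.

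Given $Z_{-j}$, the values of $f$ lie in an interval of length 1, so $f$ has variance at most $1/4$ under every tilt. Hence $D_j(\nu_z\|\eta)\le\int_0^z(v/4)\,dv=z^2/8$. By Eq. (7),
$$z\psi'(z)-\psi(z)=D(\nu_z\|\eta)\le Nz^2/4.$$
Integrating $(\psi/z)'\le N/4$ gives $\psi(z)\le Nz^2/4$. The variational formula for relative entropy now yields
$$\mathbb E_\nu f\le\inf_{z>0}\frac{D(\nu\|\eta)+Nz^2/4}{z}=\sqrt{N\,D(\nu\|\eta)}.$$
Kantorovich duality gives Eq. (6). Measuring $D$ in bits only enlarges its right side. ∎

## B The Summary of a Single Block

We prove Lemma 1. Divide $W$ into $N$ pieces $Z_1,\dots,Z_N$ of length $\ell$.

### B.1 Removing strongly dependent pieces

This step follows [12]. For $G\subseteq\{1,\dots,N\}$, the total correlation $\sum_{j\in G}H(Z_j)-H(Z_G)$ is nonnegative. For the full set it equals $NH(\ell)-H(L)\le NE(\ell)$. Removing $j$ from $G$ lowers it by $I(Z_j;Z_{G\setminus j})$.

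Starting from the full set, remove indices one at a time, as long as some index has $I(Z_j;Z_{G\setminus j})>E(\ell)/r$. At most $rN$ indices are removed. The remaining set $G$ satisfies
$$\mathrm{DTC}(Z_G)\le\sum_{j\in G}I(Z_j;Z_{G\setminus j})\le NE(\ell)/r.$$
Lemma 3, applied to $Z_G$, gives an index $S$ and components $\mu_t$ satisfying Eq. (6), with
$$I(Z_G;S)\le\Gamma:=2NE(\ell)/r.$$
Put $\lambda=\log L+4$. By Eq. (2), $\Gamma+1\le L$ and $2\lambda\le r^2N$.

### B.2 A deterministic summary

We use the strong functional representation lemma [23, Theorem 1]. For finite-valued $(Z,S)$, it provides a random variable $\Omega$ independent of $Z$, and a function $F$, such that $S=F(Z,\Omega)$ and
$$I(Z;\Omega\mid S)\le\log(I(Z;S)+1)+4.$$
In our case $I(Z_G;\Omega\mid S)\le\lambda$. Consequently $H(S\mid\Omega)=I(Z_G;S,\Omega)\le\Gamma+\lambda$.

For a fixed value $\omega$, let
$$S_\omega=F(Z_G,\omega),\qquad \Delta_\omega=\mathbb E\,D\big(\mathcal L(Z_G\mid S_\omega)\,\|\,\mu_{S_\omega}\big).$$
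The averages of $H(S_\omega)$ and $\Delta_\omega$ over $\omega$ are $H(S\mid\Omega)$ and $I(Z_G;\Omega\mid S)$. Thus $H(S_\omega)/(\Gamma+\lambda)+\Delta_\omega/\lambda$ has mean at most 2, and we can fix $\omega$ with
$$H(S_\omega)\le2(\Gamma+\lambda),\qquad\Delta_\omega\le2\lambda.$$

Merge all values of $S_\omega$ with probability below $2^{-2(\Gamma+\lambda)/r}$ into a single symbol $*$, and call the result $\sigma=s(W)$. Markov's inequality for the information content of $S_\omega$ gives $\mathbb P(\sigma=*)\le r$. The logarithm of the number of values of $s$ is at most
$$\frac{2(\Gamma+\lambda)}r+1\le\frac{4NE(\ell)}{r^2}+rN+1\le\frac{4N(E(\ell)+1)}{r^2}\le\rho L.$$

### B.3 The effect of further information

On the event $\sigma\ne*$, let
$$D'=D\big(\mathcal L(Z_G\mid\sigma,U)\,\|\,\mu_\sigma\big),\qquad D''=D\big(\mathcal L(Z_G\mid\sigma)\,\|\,\mu_\sigma\big).$$
Set both to zero otherwise. Then $\mathbb ED''\le2\lambda$, and the chain rule gives $\mathbb ED'\le I(W;U\mid\sigma)+2\lambda$.

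When $\sigma\ne*$, couple the two conditional laws of $Z_G$ through $\mu_\sigma$, using Eq. (6) twice. Extend the coupling to the removed pieces, which make up at most a fraction $r$ of the tokens. This gives
$$\bar d\big(\mathcal L(W\mid\sigma,U),\mathcal L(W\mid\sigma)\big)\le r+\sqrt{D'/N}+\sqrt{D''/N}.$$
When $\sigma=*$, the distance is at most 1. Taking expectations and using Jensen's inequality proves Eq. (3). ∎

## C Properties of the Source with Parity Checks

### C.1 Separation

Two possible texts of a tier-$j$ cell that come from different pairs $(u,w)$ differ in at least
$$\ell_j\prod_{i=1}^j(1-2p_i/q_i)\ge\ell_j/2 \tag{8}$$
positions, whatever the details at lower tiers. Indeed, distinct polynomials of degree below $2p_j$ agree at fewer than $2p_j$ points. So at least $q_j-2p_j$ children have different topics, and the claim follows by induction from tier 0.

### C.2 Subextensive entropy

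Given the grid, Eq. (8) shows that $X_1^n$ determines the vector $x$ of every cell of positive tier contained in $[1,n]$. These vectors are independent and uniform. Counting them up to any fixed tier and letting $n\to\infty$ gives
$$h\ge\sum_{j\ge1}\frac{g_j-1}{\ell_j}.$$

For the upper bound on $H(n)$, let $J$ be the first tier with $\ell_J\ge n$. The word $X_1^n$ is determined by:

- the phase of the tier-$J$ partition, which has $\ell_J$ possible values;
- the topics of the at most two tier-$J$ cells meeting $[1,n]$;
- for $1\le j\le J$, the vectors $x$ of the at most $n/\ell_j+2$ tier-$j$ cells meeting $[1,n]$;
- the check bits of the first $P_j$ of those cells, or of all of them if there are fewer.

Subtracting the lower bound on $hn$ gives
$$E(n)\le\log\ell_J+2g_J+\sum_{j=1}^J\big[2g_j+\min(P_j,n/\ell_j)\big].$$
Here $\min(P_j,n/\ell_j)\le P_j^\alpha(n/\ell_j)^\beta\le2n^\beta$. Also $J=O(\log n)$ and $g_J\asymp\ell_J^\beta=n^{\beta+o(1)}$. Hence $E(n)\le n^{\beta+o(1)}$.

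### C.3 Ergodicity

Given the grid and all details, two distinct cells of the same tier have independent uniform topics. This holds for the two children of their lowest common ancestor, and each further step down maps a uniform topic to a uniform topic.

Let $f$ be a bounded function of finitely many consecutive tokens. Fix $j$ and condition on the grid. For each tier-$j$ cell, sum $f$ over the windows inside the cell and divide by $\ell_j$.

The text of a cell is a fixed function of its topic and of the vectors $x$ of tiers at most $j$ within a bounded distance. So these cell averages are pairwise independent beyond a bounded distance, and they have a common mean that does not depend on the grid. Their running average converges in $L^2$ to that mean.

The limiting time average of $f$ is therefore within $O(1/\ell_j)$ of a constant. Letting $j\to\infty$ shows that it is constant, so $X$ is ergodic.

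## D Lower Bound on the Summary Length

### D.1 A single check

**Lemma 4.** *For random elements $w=(x,y)$ and $w'=(x',y')$ of $\{0,1\}^d\times\{0,1\}$,*
$$\mathbb P\big(y'=\langle x,x'\rangle\bmod2\big)\le\frac12+\frac{2\,(2d+4-H(w,w'))}{d}+2^{-d/4}+\sqrt{I(w;w')}.$$

*Proof.* By Pinsker's inequality, replacing the joint law by the product of its marginals changes the probability by at most $\sqrt{I(w;w')}$. We estimate the probability under the product law, following [15].

Call a value of $x$ *heavy* if its probability exceeds $2^{-3d/4}$. There are at most $2^{3d/4}$ heavy values, so
$$H(x)\le1+d-\tfrac d4\,\mathbb P(x\text{ heavy}).$$
The same holds for $x'$. For the original joint law, $H(x)+H(x')\ge H(w,w')-2$. The two probabilities of being heavy therefore sum to at most $4(2d+4-H(w,w'))/d$.

The contribution to $\mathbb E(-1)^{y'+\langle x,x'\rangle}$ from the event that neither is heavy has the form
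$$\sum_{x,x'}f(x)f'(x')(-1)^{\langle x,x'\rangle},\qquad\|f\|_2^2,\ \|f'\|_2^2\le2^{-3d/4}.$$
The matrix $(-1)^{\langle x,x'\rangle}$ has operator norm $2^{d/2}$, so this contribution is at most $2^{-d/4}$. The probability in question is $\frac12+\frac12\mathbb E(-1)^{y'+\langle x,x'\rangle}$, and the bound follows. ∎

### D.2 A chunk that separates many checks

We now prove the lower bound in Theorem 3. Couple $X_1^n$ and $Y_1^n$ optimally, and extend the coupling to the hidden variables of both constructions.

Let $n_j=(2P_j+1)\ell_j\asymp\ell_j^{1/\alpha}$, and choose $j$ with $n_j\le n<n_{j+1}$. Then $n_j=n^{1-o(1)}$. Abbreviate $\ell=\ell_j$, $P=P_j$ and $d=g_j-1$.

Disjoint windows of length $n_j$ cover at least half of $[1,n]$. So there is a fixed window $\Lambda$ of this length in which the expected number of disagreements is at most $n_j/(300k)$.

Starting at the root, repeatedly move to a child with the largest intersection with $\Lambda$, taking the leftmost in case of a tie. Stop at the first chunk $C$ with $|C\cap\Lambda|\le P\ell$. Then $|C\cap\Lambda|>P\ell/k$.

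The choice of $C$ uses only the splittings of its ancestors. Hence, given $Q=(C,\sigma_C)$, the text $Y_C$ is independent of the rest of $Y$. Moreover,
$$H(Q)\le2\log n+\max_{m\le n}b(m). \tag{9}$$

Let $\xi$ be the phase of the tier-$j$ partition of $X$, so $H(\xi)=\log\ell$. Take the first $2P$ complete tier-$j$ cells in $\Lambda$, and pair cell $t$ with cell $t+P$. In $X$, every pair satisfies its check.

These cells cover all but $\ell$ positions of $\Lambda$, so at least $P/k-3$ of them lie inside $C$. Their partners are disjoint from $C$, because $|C\cap\Lambda|\le P\ell$. For large $n$, we can thus select
$$M=\lceil P/(2k)\rceil$$
pairs with one cell inside $C$ and one outside. We take the first $M$, so the selection is a function of $(Q,\xi)$.

### D.3 The entropy of the summary

In each selected cell, decode a detail from $Y$ by choosing the nearest possible text of a tier-$j$ cell, with a fixed rule for ties. By Eq. (8), this recovers the true detail of $X$ whenever the cell has fewer than $\ell/4$ disagreements. The expected number of wrongly decoded cells is therefore at most
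$$\frac{4(2P+1)}{300k}\le\frac{12P}{300k}\le0.08M. \tag{10}$$

For selected pair $t$, let $U_t$ be the decoded detail inside $C$ and $U'_t$ the one outside. Put $R_t=(Q,\xi,U_{<t},U'_{<t})$.

The two sides are nearly independent. Given $(Q,\xi)$, the vector $U$ is a function of $Y_C$, and $U'$ is a function of the rest of $Y$. Conditioning on $\xi$ raises a mutual information by at most $H(\xi)$. By the chain rule,
$$\sum_{t=1}^MI(U_t;U'_t\mid R_t)\le I(U;U'\mid Q,\xi)\le\log\ell. \tag{11}$$

Next we bound their entropy from below. The true vectors $x$ of the $2P$ cells are uniform and independent given $\xi$. Given $(Q,\xi)$, their entropy is at least $2Pd-H(Q)$. The unselected cells account for at most $(2P-2M)d$ of this, leaving at least $2Md-H(Q)$ for the selected ones.

The selected vectors can be recovered from $(Q,\xi,U,U')$ with $2M$ bits marking the decoding errors and $d$ bits for each error. By Eq. (10),
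$$\sum_{t=1}^MH(U_t,U'_t\mid R_t)=H(U,U'\mid Q,\xi)\ge2Md-H(Q)-2M-0.08Md. \tag{12}$$

Apply Lemma 4 to pair $t$ conditionally on $R_t$, which determines which of its two cells comes later. Then average over $R_t$ and $t$. By Eq. (10), the decoded pairs pass their checks with average probability at least $0.92$. Eqs. (11) and (12), with Jensen's inequality, give
$$0.92\le\frac12+0.16+\frac{2H(Q)}{Md}+\frac{12}d+2^{-d/4}+\sqrt{\frac{\log\ell}M}.$$

The last three terms tend to zero. For all large $n$, therefore,
$$H(Q)\ge\frac{Md}8\ge\frac{Pd}{16k}.$$
Finally,
$$Pd\asymp\ell^{\beta/\alpha+\beta}\asymp n_j^{\beta(1+\alpha)}=n^{2\beta-\beta^2-o(1)}.$$
Together with Eq. (9), this proves Theorem 3. ∎
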